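\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Constant Step Size SGD without a Noise Density:\\
Non-uniqueness and Divergent Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
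\maketitle

\begin{abstract}
Yu, Balasubramanian, Volgushev and Erdogdu proved a central limit theorem (CLT)
for constant step size stochastic gradient descent (SGD) on dissipative
objectives that need not be convex or smooth. They assume that the gradient
noise has a component with a positive density. We show that no other property
of the noise law can replace an absolutely continuous component. For
\emph{every} singular law of additive noise, every dissipative objective and
every admissible step size, an arbitrarily $C^1$-small perturbation of the
objective creates several stationary distributions and makes averages along the
iterates diverge, almost surely and from almost every initialization. For noise
with full support this gives an exact criterion: the CLT holds throughout the
class if and only if the noise is not singular. For mini-batch noise, the
gradient of the perturbation can be small in any H\"older norm of exponent below
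one, which is sharp. Moreover, a single $C^1$-small perturbation destroys
uniqueness of the stationary distribution for all step sizes at once.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) with a constant step size $\eta>0$ minimizes a
function $f:\rd\to\R$ through the recursion
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\eta\bigl(\nabla f(\theta_k)+\xi_{k+1}(\theta_k)\bigr),
\qquad k\ge0,
\end{equation}
where the $\xi_k$ are i.i.d.\ centered random fields. The iterates keep
fluctuating, so inference is based on the averages
\[
\bar\phi_n:=\frac1n\sum_{k=1}^n\phi(\theta_k)
\]
of a test function $\phi$. Linear test functions give the Polyak--Ruppert
average~\cite{PJ}.

Two general theories describe these averages. Dieuleveut, Durmus and
Bach~\cite{DDB} assume strong convexity and Lipschitz gradients, and they need
no density for the noise. Yu, Balasubramanian, Volgushev and
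Erdogdu~\cite{YBVE} ask only that $f$ be dissipative with a gradient of linear
growth. They obtain a unique stationary distribution and a central limit theorem
(CLT) for $\bar\phi_n$ from every initialization. In exchange, their
Assumption~2.3 requires a component of the noise law to have a positive Lebesgue
density.

This assumption excludes mini-batch sampling from a finite data set. It also
excludes noise drawn from a sphere, as in~\cite{GHJY}. One might hope that a
weaker form of non-degeneracy would suffice, such as full support, the absence
of atoms, or a density for the sum of two noise vectors. Failing that, one might
hope that the averages still converge, perhaps to a limit that depends on the
initialization. We show that both hopes are false. Our contributions are the
following.

\begin{itemize}
\item In Theorem~\ref{thm:sing} we take an arbitrary singular law of additive
noise and an arbitrary dissipative objective. We construct a $C^1$-small
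perturbation for which the averages diverge from almost every initialization.
For noise without atoms, this can happen on a nearly quadratic objective with a
single critical point.

\item For additive noise with full support, Corollary~\ref{cor:iff} shows that
uniqueness of the stationary distribution, the law of large numbers and the CLT
each hold throughout the class exactly when the noise law is not singular.

\item In Theorem~\ref{thm:holder} we prove the same divergence for mini-batch
SGD near any smooth dissipative finite sum. The gradient of the perturbation is
H\"older continuous of every exponent below one. Theorem~\ref{thm:all} gives one
objective whose stationary distribution is non-unique for every admissible step
size, however small.
\end{itemize}

Thus the Lipschitz gradients of~\cite{DDB} and the density of~\cite{YBVE} cannot
both be given up, even arbitrarily close to a least squares problem.

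\vspace{0.1in}
\textbf{More Related Works.} The closest study of non-convex SGD without a
density is by Shirokoff and Zaleski~\cite{SZ}. For separable finite sums with
Lipschitz gradients, they show that bounded noise can trap the iterates in
different wells. In their setting the number of ergodic distributions is at most
the number of local minima, and the law of the iterates always converges
geometrically. Wei et al.~\cite{WLCW} treat quantile estimation, where the
iterates move on a lattice. Bianchi, Hachem and Schechtman~\cite{BHS} study
non-smooth objectives under a minorization condition. In time series,
Andrews~\cite{And} showed that a linear autoregression with Bernoulli
innovations can fail to be strongly mixing, although it satisfies a CLT. We know
of no earlier obstruction that applies to every singular noise law.

Several of our ideas have precedents in other fields. Storing symbols in the
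digits of the state is a standard device in dynamics~\cite{Moore}. Non-ergodicity
at $C^1$ regularity~\cite{Quas} and divergent time averages~\cite{HK} are known
for deterministic maps. Kong and Tao~\cite{KT} showed that fine structure in the
objective can make gradient descent behave randomly. In our examples, fine
structure lets SGD carry a deterministic signal through the noise.
Lemma~\ref{lem:round} adapts the basic step of Alberti's Lusin theorem for
gradients~\cite{Alb}. Lemma~\ref{lem:signal} is a form of the non-closability of
the divergence with respect to singular measures~\cite{ABM,DM}, which goes back
to~\cite{DPR}. We include a direct proof of the form that we need.

\vspace{0.1in}
\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean and operator norms,
$B_R$ for the open ball of radius $R$ about the origin, and $e_1$ for the first
basis vector. We set $\norm{u}_{C^1}:=\max\{\sup|u|,\sup\norm{\nabla u}\}$ and
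denote the $\tau$-H\"older seminorm by $[\,\cdot\,]_\tau$. A law is
\emph{singular} if it is concentrated on a Lebesgue null set. The laws with a
finite second moment form the set $\mathcal P_2(\rd)$. A \emph{test function} is
a measurable $\phi:\rd\to\R$ of at most linear growth.

\section{Central Limit Theorem under Additive Noise}\label{sec:add}

In this section we determine which additive noise laws support the CLT.
Throughout the paper, SGD is run on $f=f_0+u$, where $u\in C^1(\rd)$ is a small
perturbation and $f_0$ satisfies the growth and dissipativity conditions
of~\cite{YBVE}.

\begin{assumption}[Linear growth and dissipativity]\label{as:f}
The function $f_0$ is continuously differentiable, and there are
$L,\alpha,\beta>0$ such that, for all $\theta\in\rd$,
\[
\norm{\nabla f_0(\theta)}\le L(1+\norm\theta),\qquad
\ip{\theta}{\nabla f_0(\theta)}\ge\alpha\norm\theta^2-\beta .
\]
\end{assumption}

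If $\norm u_{C^1}\le\eps<\alpha$, then $f_0+u$ satisfies the same assumption
with constants $L+\eps$, $\alpha-\eps$ and $\beta+\eps$. Small perturbations
therefore stay within the class of objectives considered in~\cite{YBVE}.

\begin{assumption}[Additive noise]\label{as:add}
The vectors $\xi_k$ do not depend on $\theta$. They are i.i.d.\ with a law
$\nu\in\mathcal P_2(\rd)$ of mean zero.
\end{assumption}

Under this assumption we set $\bar\eta:=2\alpha/L^2$. The range $(0,\bar\eta)$
contains all the step sizes allowed in~\cite{YBVE}. We start with the positive
direction, which is a routine application of Harris' theorem.

\begin{proposition}[Non-singular noise]\label{prop:pos}
Let Assumptions~\ref{as:f} and~\ref{as:add} hold, with $\nu$ non-singular and of
full support. Let $\eta\in(0,\bar\eta)$ and $\norm u_{C^1}\le1$. Then SGD on
$f_0+u$ has a unique stationary distribution $\pi$, and $\pi\in\mathcal P_2(\rd)$.
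For every test function $\phi$ and every $\theta_0$, we have
$\bar\phi_n\to\pi(\phi)$ almost surely, and $\sqrt n\,(\bar\phi_n-\pi(\phi))$
converges in distribution to a centered, possibly degenerate, normal law.
\end{proposition}

The absolutely continuous component may have arbitrarily small mass and
arbitrarily small support. Our main result says that it cannot be absent. We say
that $\bar\phi_n$ \emph{oscillates with amplitude $a>0$} from $\theta_0$ if
\begin{equation}\label{eq:osc}
\liminf_{l\to\infty}\,(-1)^l\,\bar\phi_{l!}\ \ge\ a\qquad\text{almost surely.}
\end{equation}
The times $l!$ are deterministic, so \eqref{eq:osc} rules out convergence of
$\bar\phi_n$ even in distribution.

\begin{theorem}[Singular noise]\label{thm:sing}
Let Assumptions~\ref{as:f} and~\ref{as:add} hold, with $\nu$ singular. For every
$\eta\in(0,\bar\eta)$ and $\eps\in(0,1]$, there are a function $u$ with
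$\norm u_{C^1}\le\eps$ and an index $i$ such that the following hold for SGD on
$f_0+u$, with $\phi:=\partial_if_0$ and $a:=\eps/(30d)$.
\begin{enumerate}[label=(\alph*)]
\item The average $\bar\phi_n$ oscillates with amplitude $a$ from Lebesgue-almost
every $\theta_0$.
\item There are stationary distributions $\pi^+,\pi^-\in\mathcal P_2(\rd)$ with
$\pi^+(\phi)\ge a$ and $\pi^-(\phi)\le-a$.
\item If $\nu$ has no atoms and $\theta^*\in\rd$ is given, then $u$ can also be
chosen so that $\norm{\nabla u(\theta)}\le C\eps\norm{\theta-\theta^*}$ for all
$\theta$, where $C$ does not depend on $\eps$.
\end{enumerate}
\end{theorem}

When $f_0$ is quadratic, $\phi$ is affine, so the Polyak--Ruppert average itself
diverges. The amplitude depends on neither the noise law nor the step size. It
is optimal up to the factor $30d$, since Lemma~\ref{lem:stab}(iii) gives
$\limsup|\bar\phi_n|\le\eps$ for every perturbation of size $\eps$. Combining the
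two results gives the criterion.

\begin{corollary}[Exact condition on the noise]\label{cor:iff}
Let Assumptions~\ref{as:f} and~\ref{as:add} hold, with $\nu$ of full support.
Fix $\eta\in(0,\bar\eta)$ and $\eps\in(0,1]$. Each of the following properties
holds for all $u$ with $\norm u_{C^1}\le\eps$ if and only if $\nu$ is not
singular.
\begin{enumerate}[label=(\alph*)]
\item SGD on $f_0+u$ has a unique stationary distribution.
\item From a set of initializations of positive Lebesgue measure, $\bar\phi_n$
converges in distribution for every continuous test function $\phi$.
\item The CLT of Proposition~\ref{prop:pos} holds.
\end{enumerate}
\end{corollary}

The idea behind Theorem~\ref{thm:sing} is the following. Generic translates of a
singular law are mutually singular. Hence, if a point $m$ belongs to a generic
finite set, then $m$ can be recovered from $m-\eta\xi$, however large the noise
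and however fine the set. We use two such sets to store one sign, and we repeat
this at infinitely many scales. The gradient of $u$ reads the sign stored at
scale $j+1$ and writes it at scale $j$. At the coarsest scale it turns the sign
into a drift. SGD thus runs a shift register, which its first step fills with a
sequence of signs that has no Ces\`aro limit.

\section{Divergence of Mini-batch SGD}\label{sec:mb}

We now turn to sampling from a finite data set, where the noise depends on the
state.

\begin{assumption}[Mini-batch noise]\label{as:mb}
We have $f_0=N^{-1}\sum_{b=1}^NF_b$, where each $\nabla F_b$ is
$\Lambda$-Lipschitz. The noise is $\xi_k=\nabla F_{b_k}-\nabla f_0$, with $b_k$
i.i.d.\ uniform on $\{1,\dots,N\}$.
\end{assumption}

Here $b$ ranges over the possible mini-batches, so any batch size is covered.
Under this assumption we set $\bar\eta:=2\alpha/\Lambda^2$. The perturbation acts
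as a common regularizer, and \eqref{eq:sgd} reads
$\theta_{k+1}=\theta_k-\eta\nabla(F_{b_{k+1}}+u)(\theta_k)$.

\subsection{Divergence with H\"older Gradients}

\begin{theorem}\label{thm:holder}
Let Assumptions~\ref{as:f} and~\ref{as:mb} hold, and let $\eta\in(0,\bar\eta)$,
$\tau\in(0,1)$ and $\eps\in(0,1]$. There are $a>0$ and a function $u$ with
$\norm u_{C^1}+[\nabla u]_\tau\le\eps$ such that conclusions (a) and (b) of
Theorem~\ref{thm:sing} hold with $\phi=\partial_1f_0$. Moreover, $\nabla u$ is
H\"older continuous of every exponent below one.
\end{theorem}

The statement is false for $\tau=1$. Suppose that $f_0$ is $m$-strongly convex
and $[\nabla u]_1\le m/2$. Two runs that use the same mini-batches satisfy
\[
\E\norm{\theta_1-\theta_1'}^2\le
\bigl(1-\eta m+\eta^2(\Lambda+m)^2\bigr)\norm{\theta_0-\theta_0'}^2 .
\]
For $\eta<m/(\Lambda+m)^2$ this is the contraction used in~\cite{DDB}, and the
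stationary distribution is unique.

\subsection{Non-uniqueness for All Step Sizes}

The perturbations above are built for a given $\eta$. The next result shows that
changing the step size, or making it small, does not in general help.

\begin{theorem}\label{thm:all}
Let Assumptions~\ref{as:f} and~\ref{as:mb} hold, let $\eps\in(0,1]$, and let
$I\subset(0,\bar\eta)$ be a compact interval. There is a single function $u$
with $\norm u_{C^1}\le\eps$ that has the following property. For \emph{every}
$\eta\in(0,\bar\eta)$, there are a Lipschitz test function $\phi$ and $a>0$ such
that, for SGD on $f_0+u$,
\begin{enumerate}[label=(\alph*)]
\item $\bar\phi_n$ oscillates with amplitude $a$ from a dense set of
initializations;
\item there are stationary distributions $\pi^+,\pi^-\in\mathcal P_2(\rd)$ with
$\pi^+(\phi)\ge a$ and $\pi^-(\phi)\le-a$.
\end{enumerate}
For $\eta\in I$ one can take $\phi=\partial_1f_0$ and $a=c_d\,\eps/N$, where
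$c_d>0$ depends only on $d$.
\end{theorem}

\section{Examples}

\subsection{A nearly quadratic objective with one critical point}

Let $f_0(\theta)=\norm\theta^2/2$ and $\eta\in(0,2)$, and let $\nu$ be singular
and without atoms. For $d\ge2$, one example is the uniform law on a sphere, for
which $\nu*\nu$ has a density. Another is the convolution of a symmetric Cantor
law with a symmetric law in $\mathcal P_2(\rd)$ that is concentrated on
$\mathbb Q^d$ and charges each of its points. This second law has full support.

Fix $\delta\in(0,1)$. Theorem~\ref{thm:sing}, with $\theta^*=0$ and $\eps$ small,
gives an objective with $\norm{\nabla f(\theta)-\theta}\le\delta\norm\theta$.
Hence
\[
\ip{\nabla f(\theta)}{\theta}\ge(1-\delta)\norm\theta^2,\qquad
\norm{\nabla f(\theta)}^2\ge\frac{2(1-\delta)^2}{1+\delta}\bigl(f(\theta)-f(0)\bigr).
\]
The origin is the only critical point. The localized dissipativity and
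\L{}ojasiewicz conditions of~\cite[Section~3.2]{YBVE} both hold, with nearly the
constants of the quadratic. Nevertheless, the Polyak--Ruppert average diverges
from almost every initialization.

\subsection{Least squares and robust regression}

Mini-batch SGD for least squares, with a positive definite sample covariance
$\Sigma$ and minimizer $\theta^*$, satisfies Assumptions~\ref{as:f}
and~\ref{as:mb}. Here $\partial_1f_0(\theta)=\ip{\Sigma e_1}{\theta-\theta^*}$.
By Theorem~\ref{thm:holder}, every such data set admits an arbitrarily small
regularizer that makes the Polyak--Ruppert average diverge. The finite-sum
Student and Blake--Zisserman objectives of~\cite[Section~4]{YBVE} also satisfy
both assumptions. Any proof of a CLT for them under mini-batch sampling must
therefore use more than growth, dissipativity and H\"older continuity of the
gradient.

\section{Discussions}

For additive noise, an absolutely continuous component is necessary for the
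ergodic theorem and the CLT of~\cite{YBVE}. Together with full support, it is
sufficient for $C^1$ objectives.

\vspace{0.1in}
\noindent\textbf{Confidence Intervals:} Suppose that \eqref{eq:osc} holds, and
consider intervals that contain $\bar\phi_n$ and whose lengths tend to zero in
probability. For any fixed target, their coverage tends to zero along $n=l!$,
either for even $l$ or for odd $l$. No choice of variance estimator repairs this.
In the additive model, injecting independent Gaussian noise of any positive
variance restores the CLT.

\vspace{0.1in}
\noindent\textbf{Scope:} Our results are worst-case statements about the
recursion in exact arithmetic. They do not decide what happens for a fixed
non-convex objective with Lipschitz gradient at small step sizes. We also do not
know whether Theorem~\ref{thm:all} extends to every singular additive noise law.

\newpage
\appendix
\section{Proofs for Sections~\ref{sec:add} and~\ref{sec:mb}}

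\subsection{Preliminaries and Additional Notations}

This subsection covers both noise models. We write $\Prob_x$ and $\E_x$ for the
chain started at $x$, $P$ for its kernel, and $\F_k$ for its filtration. The
update is continuous in the state, so $P$ is Feller. Constants $C_d\ge1$ depend
only on $d$. We repeatedly use the martingale strong law: averages of martingale
differences that are bounded in $L^2$ tend to zero almost surely. We fix the
signs
\[
\omega_0=\omega_1:=-1,\qquad
\omega_k:=(-1)^l\quad\text{for }(l-1)!<k\le l!,\ \ l\ge2 .
\]

\begin{lemma}[Stability]\label{lem:stab}
Let $I\subset(0,\bar\eta)$ be compact. There are $\varrho\in(0,1)$ and $D>0$
such that, for all $\eta\in I$, $\norm u_{C^1}\le1$ and $x\in\rd$,
\begin{equation}\label{eq:drift}
\E_x\norm{\theta_1}^2\le\varrho^2\norm x^2+D^2 .
\end{equation}
In particular $\sup_k\E_x\norm{\theta_k}^2<\infty$. With
$\Gamma:=1+D/(1-\varrho)$, we also have
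\begin{enumerate}[label=(\roman*)]
\item $\Prob_x(\norm{\theta_1}\ge R)\le\Gamma(1+\norm x)/R$ for all $R>0$;
\item $\limsup_n n^{-1}\sum_{k<n}(1+\norm{\theta_k})\le\Gamma$ almost surely;
\item $n^{-1}\sum_{k=1}^n\nabla f(\theta_k)\to0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
In either model, expanding the square gives
\[
\E_x\norm{\theta_1}^2\le
\bigl(1-2\alpha\eta(1-\eta/\bar\eta)\bigr)\norm x^2+C(1+\norm x),
\]
with $C$ independent of $\eta\in I$, $u$ and $x$. This implies \eqref{eq:drift},
and hence $\E_x\norm{\theta_1}\le\varrho\norm x+D$. Markov's inequality gives
(i). The martingale strong law gives
$\sum_{k=1}^n\norm{\theta_k}\le\varrho\sum_{k<n}\norm{\theta_k}+nD+o(n)$, which
proves (ii). Finally,
\[
\sum_{k=1}^n\nabla f(\theta_k)
=\frac{\theta_1-\theta_{n+1}}\eta-\sum_{k=1}^n\xi_{k+1}(\theta_k).
\]
The first term is $o(n)$ because $\sum_n n^{-2}\E_x\norm{\theta_{n+1}}^2<\infty$.
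The second is $o(n)$ by the martingale strong law.
\end{proof}

All three theorems follow from the next lemma. The set $S_j^s$ should be thought
of as the set of states that store the sign $s$ at scale $j$.

\begin{lemma}[Shift register]\label{lem:relay}
In the setting of Lemma~\ref{lem:stab}, write $f=g+v$ with $v\in C^1$ and
$\sup\norm{\nabla v}\le\epsilon$. Let $0<a\le\epsilon$, and let $p_j\ge0$,
$j\ge1$, satisfy $\sum_j\sqrt{p_j}<\infty$ and $4\epsilon\Gamma\sum_jp_j\le a$.
Suppose that an index $i$ and Borel sets $S_j^s$, for $j\ge1$ and $s=\pm1$,
satisfy
\begin{align}
-s\,\E_x[\partial_iv(\theta_1)]&\ge a
&&\text{for all }x\in S_1^s,\label{eq:R1}\\
\Prob_x(\theta_1\notin S_j^s)&\le p_j(1+\norm x)
&&\text{for all }x\in S_{j+1}^s.\label{eq:R2}
\end{align}
Let $\phi:=\partial_ig$. If $\theta_0\in S_j^{\omega_j}$ for all large $j$, then
$\bar\phi_n$ oscillates with amplitude $a/2$ from $\theta_0$. If such a
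$\theta_0$ exists, then there are stationary $\pi^\pm\in\mathcal P_2(\rd)$ with
$\pm\pi^\pm(\phi)\ge a/2$.
\end{lemma}

\begin{proof}
Suppose that $\theta_0\in S_k^{\omega_k}$ for all $k\ge k_0$. Call $k$
\emph{bad} if $\theta_{k-1}\notin S_1^{\omega_k}$. For $j,t\ge1$, define
\[
E_{j,t}:=\bigl\{\theta_{t-1}\in S_{j+1}^{\omega_{j+t}},\
\theta_t\notin S_j^{\omega_{j+t}}\bigr\},\qquad
Z_t:=\sum_{j\ge1}\mathbf 1_{E_{j,t}} .
\]
If $k\ge k_0$ is bad, there is a first $t\in\{1,\dots,k-1\}$ with
$\theta_t\notin S_{k-t}^{\omega_k}$, and then $E_{k-t,t}$ occurs. So at most
$k_0+\sum_{t\le n}Z_t$ of the indices $k\le n$ are bad. By \eqref{eq:R2} and
Minkowski's inequality,
\[
\E[Z_t\mid\F_{t-1}]\le(1+\norm{\theta_{t-1}})\sum_jp_j,\qquad
\E[Z_t^2]^{1/2}\le\bigl(1+\E\norm{\theta_{t-1}}\bigr)^{1/2}\sum_j\sqrt{p_j}.
\]
By the martingale strong law and Lemma~\ref{lem:stab}(ii), the bad indices almost
surely have upper density at most $\Gamma\sum_jp_j\le a/(4\epsilon)$.

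Let $Y_k:=-\E[\partial_iv(\theta_k)\mid\F_{k-1}]$. Lemma~\ref{lem:stab}(iii) and
the martingale strong law give $\bar\phi_n=n^{-1}\sum_{k\le n}Y_k+o(1)$. We have
$|Y_k|\le\epsilon$, and \eqref{eq:R1} gives
$\omega_kY_k\ge a-2\epsilon\,\mathbf 1\{k\text{ is bad}\}$. All but a fraction
$1/l$ of the indices $k\le l!$ have $\omega_k=(-1)^l$. Therefore
\[
\liminf_l\,(-1)^l\bar\phi_{l!}\ge a-2\epsilon\cdot\frac a{4\epsilon}=\frac a2 .
\]

The variables $\bar\phi_n$ are bounded in $L^2$, so this inequality also holds
for their expectations. The laws $\pi_n:=n^{-1}\sum_{k=1}^nP^k(\theta_0,\cdot)$
have bounded second moments. Let $\pi^+$ and $\pi^-$ be weak limit points of
$\pi_{l!}$ along even and odd $l$, respectively. They lie in $\mathcal P_2(\rd)$,
and they are stationary because $P$ is Feller. Since $\phi$ is continuous and of
linear growth, its integrals converge along these subsequences.
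\end{proof}

\subsection{Proofs of Proposition~\ref{prop:pos}, Theorem~\ref{thm:sing} and
Corollary~\ref{cor:iff}}

Let $\mu_y$ be the law of $y-\eta\xi_1$, let $\mu:=\mu_0$, and put
$T_g(x):=x-\eta\nabla g(x)$. Then $P(x,\cdot)=\mu_{T_f(x)}$.

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
Let $q$ be the density of the absolutely continuous part of $\mu$, and let
$c:=\int q>0$. Translation is continuous in $L^1$, and $T_f$ is continuous. So
there is an open ball $B$ such that
\[
\int\min\bigl\{q(z-T_f(y)),\,q(z-T_f(y'))\bigr\}\,dz\ge c/2
\qquad\text{for all }y,y'\in B.
\]
The function $x\mapsto P(x,B)$ is lower semicontinuous, and it is positive
because $\nu$ has full support. On a given compact set it is therefore at least
some $p>0$. Two chains started in that set can thus be coupled to agree at time
$2$ with probability at least $p^2c/2$.

We use Harris' theorem in the following form~\cite[Chapter~18]{DMPS}. Let
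$V\ge1$, and let a kernel $Q$ satisfy $QV\le\gamma V+C$ with $\gamma<1$. Suppose
that on each sublevel set of $V$, the total variation distance between
$Q(x,\cdot)$ and $Q(x',\cdot)$ is bounded away from its maximal value. Then $Q$
has a unique stationary law $\pi$, we have $\pi(V)<\infty$, and
$|Q^k\phi-\pi(\phi)|\le C'\rho^kV$ for some $\rho<1$ and all $|\phi|\le V$.

By \eqref{eq:drift}, this applies to $Q=P^2$ and $V=1+\norm\cdot^2$. The law
$\pi P$ is also stationary for $Q$, so $\pi P=\pi$. Since $PV\le(1+D^2)V$, the
geometric bound extends to odd powers of $P$. Thus $P$ is $V$-uniformly ergodic.
For such a chain, the strong law and the CLT hold from every initial point
whenever $\phi^2/V$ is bounded~\cite[Theorem~17.0.1]{MT}.
\end{proof}

Theorem~\ref{thm:sing} needs three lemmas. They let us read a sign, write a sign,
and turn a sign into a drift. We call $M$ an \emph{$h$-net} for a set if every
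point of the set is within distance $h$ of a point of $M$.

\begin{lemma}[Reading]\label{lem:code}
Let $\mu$ be singular, let $\lambda$ be a probability measure, and let
$h,R,\delta>0$. There are disjoint finite $h$-nets $M^+,M^-$ for $B_R$, a compact
Lebesgue null set $K$, and bounded open sets $U\supset K$ and $W$ with the
following properties. We have $\mu(K)>1-\delta$ and $\lambda(W)>1-\delta$, and
the sets $W$ and $U+m$, for $m\in M^+\cup M^-$, are pairwise disjoint.
\end{lemma}

\begin{proof}
Let $Z$ be a Borel null set with $\mu(Z)=1$. For any finite measure $\sigma$,
Fubini's theorem gives $\int\sigma(Z+m)\,dm=0$. Hence $\mu_m\perp\sigma$ for
almost every $m$. We can therefore choose the points of the two nets one at a
time, each in a prescribed small ball, so that $\lambda$ and the $\mu_m$ are
pairwise singular. These finitely many measures are concentrated on pairwise
disjoint Borel sets $E_*$ and $E_m$. The set $Z\cap\bigcap_m(E_m-m)$ has full
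$\mu$-measure. Choose a compact subset $K$ of it with $\mu(K)>1-\delta$, and a
compact $K_*\subset E_*$ with $\lambda(K_*)>1-\delta$. The compact sets $K_*$ and
$K+m$ are pairwise disjoint. Take for $U$ and $W$ small enough neighborhoods of
$K$ and $K_*$.
\end{proof}

\begin{lemma}[Writing]\label{lem:round}
Let $g\in C^1(\rd)$, let $\sigma$ be a probability measure, and let
$\delta\in(0,1)$. Let $V$ be a bounded open set and $M$ an $h$-net for $T_g(V)$.
There are $v\in C_c^1(V)$ and an open set $O\subset V$ such that
\[
T_{g+v}(O)\subset M,\qquad\sigma(V\setminus O)\le2\delta,\qquad
\norm v_{C^1}\le\frac{C_dh}{\eta\delta}.
\]
\end{lemma}

\begin{proof}
Take a compact $K\subset V$ with $\sigma(V\setminus K)\le\delta$. Choose
$\ell\le1$ so small that every closed cube of side $\ell$ that meets $K$ lies in
$V$, and $T_g$ varies by at most $h$ on it. Tile $\rd$ by cubes of side $\ell$.
The \emph{inner part} of a cube is the concentric open cube of side
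$(1-\delta/d)\ell$. A uniformly random translate of the tiling puts any given
point in an inner part with probability at least $1-\delta$. So we can fix a
translate whose inner parts have total $\sigma$-measure at least $1-\delta$. Let
$O$ be the union of the inner parts of the cubes that meet $K$. Then
$\sigma(V\setminus O)\le2\delta$.

For each cube $Q$ that meets $K$, with center $z_Q$, choose $m_Q\in M$ within $h$
of $T_g(z_Q)$. Set
\[
v_Q(x):=\frac{\norm{x-m_Q}^2}{2\eta}-g(x)-c_Q,
\]
where $c_Q$ makes $v_Q(z_Q)=0$. Since $\nabla v_Q=(T_g-m_Q)/\eta$, we have
$\norm{\nabla v_Q}\le2h/\eta$ and $|v_Q|\le\sqrt d\,\ell h/\eta$ on $Q$. Let
$\chi_Q$ be a smooth cutoff supported in the interior of $Q$, equal to one on the
inner part, with gradient of order at most $1/(\delta\ell)$. Then
$v:=\sum_Q\chi_Qv_Q$ satisfies the norm bound, and $T_{g+v}=m_Q$ on the inner
part of $Q$.
\end{proof}

\begin{lemma}[Drift]\label{lem:signal}
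Let $K$ be a compact Lebesgue null set, let $U\supset K$ be bounded and open, and
let $\gamma>0$. There is $\Phi\in C_c^\infty(U;\rd)$ such that, everywhere,
\[
\norm\Phi\le\gamma,\qquad\norm{D\Phi}\le1+\gamma,\qquad
\dv\Phi\ge\tfrac12\mathbf 1_K-\gamma .
\]
\end{lemma}

\begin{proof}
Let $U\subset B_R$. It suffices to find smooth fields $\Phi_0$ on $B_R$, with
$\sup\norm{\Phi_0}$ arbitrarily small, such that $D\Phi_0$ is symmetric,
$0\preceq D\Phi_0\preceq\mathrm{Id}$, and $\dv\Phi_0\ge1/2$ on $K$. We then
multiply $\Phi_0$ by a fixed cutoff in $C_c^\infty(U;[0,1])$ that equals one on
$K$.

For $t\in(0,1)$, choose $\chi\in C_c^\infty(\rd;[0,1])$ with $\chi=1$ on $K$ and
$\int\chi\le t$. If $d=1$, take $\Phi_0(y)=\int_{-\infty}^y\chi$. If $d\ge2$, put
$\Omega:=B_{3R}$ and consider the Monge--Amp\`ere problem
\begin{equation}\label{eq:MA}
\det\nabla^2\psi(x)=t+\chi\bigl(x+\nabla\psi(x)\bigr)\ \text{ in }\Omega,
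\qquad\psi=0\ \text{ on }\partial\Omega .
\end{equation}
By \cite[Theorem~7.1]{CNS}, the Dirichlet problem
$\det\nabla^2\psi=F(x,\nabla\psi)$ on a ball, with $F$ smooth and positive, has a
convex solution in $C^\infty(\overline\Omega)$ whenever it has a smooth convex
subsolution with the same boundary values. Here $\norm x^2-9R^2$ is a
subsolution, because $2^d\ge t+1$. Let $\psi$ be such a solution.

The map $G(x):=x+\nabla\psi(x)$ is strongly monotone, with
$DG\succeq\mathrm{Id}$. It is therefore a diffeomorphism of $\Omega$ onto its
image, with Jacobian at least one. Writing $|\cdot|$ for volume, we get
\[
|\nabla\psi(\Omega)|\le\int_\Omega\det\nabla^2\psi
\le t|\Omega|+\int_\Omega\chi(G)\det DG\le t\,(|\Omega|+1).
\]
Let $b:=-\min\psi$, attained at $x_0$. If $\norm p<b/(6R)$, then
$\psi(x)-\ip p{x-x_0}$ exceeds $-b$ on $\partial\Omega$. It thus has an interior
minimum, and $p\in\nabla\psi(\Omega)$. The volume bound now shows that $b\to0$ as
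$t\to0$.

For $y\in B_R$, let $x$ minimize $\psi(x)+\norm{x-y}^2/2$ over
$\overline\Omega$. Comparison with the value at $y$ gives
$\norm{x-y}\le\sqrt{2b}$. For small $t$, the point $x$ is therefore interior, and
$G(x)=y$. Hence $\Phi_0(y):=y-G^{-1}(y)$ is smooth on $B_R$, with
\[
\norm{\Phi_0(y)}\le\sqrt{2b},\qquad
D\Phi_0(y)=\mathrm{Id}-\bigl(\mathrm{Id}+\nabla^2\psi(x)\bigr)^{-1}.
\]
The eigenvalues of $D\Phi_0(y)$ lie in $[0,1]$. If $y\in K$, then \eqref{eq:MA}
gives $\det\nabla^2\psi(x)\ge1$. So $\nabla^2\psi(x)$ has an eigenvalue at least
$1$, and $D\Phi_0(y)$ has an eigenvalue at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
\textbf{Step 1: Parameters.} Let $\Gamma$ be given by Lemma~\ref{lem:stab} for
$I=\{\eta\}$, and let $\lambda$ be the standard Gaussian law. For $j\ge0$, put
\[
\delta_j:=\frac{4^{-j}}{100\,d\,\Gamma},\qquad R_j:=\frac\Gamma{\delta_j},\qquad
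R_j':=(1+\eta L)(R_j+2)+\eta .
\]
Then $T_g(B_{R_j+1})\subset B_{R_j'}$ whenever $\norm{g-f_0}_{C^1}\le1$.

In the situation of part (c), $\mu$ has no atoms, so small balls have uniformly
small $\mu$-measure. Choose closed balls $\Delta_j$ about $\theta^*$, of radii
$r_j>0$, with $\lambda(\Delta_j)\le\delta_j$ and
$\sup_y\mu_y(\Delta_j)\le\delta_j$. Also choose a smooth $\zeta:\rd\to[0,1]$ that
vanishes within distance $r_0/2$ of $\theta^*$ and equals one outside $\Delta_0$.
If part (c) is not required, put $\Delta_j=\emptyset$, $r_j=1$ and
$\zeta\equiv1$.

We construct $u=\sum_{j\ge0}u_j$, and we write $g_j:=f_0+u_0+\dots+u_j$. Together
with $u_{j-1}$ we will choose a tolerance $\rho_j>0$. We set
\[
\eps_1:=\min\Bigl\{\frac\eps{120d},\frac{\eps r_1}2\Bigr\},\qquad
\eps_{j+1}:=\min\Bigl\{\frac{\eps_j}2,\frac{\rho_j}{2\eta},
\frac{\eps r_{j+1}}{2^{j+1}}\Bigr\}.
\]
Once $\eps_j$ is known, let $h_j:=\eta\delta_j\eps_j/C_d$, with $C_d$ from
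Lemma~\ref{lem:round}. The \emph{code of scale $j$}, denoted
$(M_j^\pm,K_j,U_j,W_j)$, is given by Lemma~\ref{lem:code} with parameters
$h_j$, $R_j'$ and $\delta_{j-1}$. The choices are made in the order
\[
\eps_1,\ \text{code }1,\ u_0,\ \rho_1,\ \eps_2,\ \text{code }2,\ u_1,\ \rho_2,\ \dots
\]

\textbf{Step 2: The coarsest scale.} Apply Lemma~\ref{lem:signal} to
$K_1\subset U_1$ with $\gamma:=\delta_0/(1+\sup\norm{\nabla\zeta})$. Since
$\int\dv\Phi\,d\mu\ge\frac12-2\delta_0$, some index $i$ satisfies
$\int\partial_i\Phi_i\,d\mu\ge\frac1{2d}-2\delta_0$. Define
\[
u_0(x):=-\frac\eps4\,\zeta(x)\sum_{s=\pm1}\ \sum_{m\in M_1^s}s\,\Phi_i(x-m).
\]
The summands have disjoint supports, so $\norm{u_0}_{C^1}\le\eps/2$. Let
$m\in M_1^s$. The functions $-s\,\partial_iu_0$ and
$\frac\eps4\partial_i\Phi_i(\cdot-m)$ are both bounded by $\eps/2$. They agree on
$(U_1+m)\setminus\Delta_0$, which has $\mu_m$-measure at least $1-2\delta_0$.
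Hence
\[
-s\int\partial_iu_0\,d\mu_m
\ge\frac\eps4\Bigl(\frac1{2d}-2\delta_0\Bigr)-2\delta_0\eps\ge\frac\eps{10d}.
\]
By continuity, there is $\rho_1>0$ such that
\begin{equation}\label{eq:sig}
-s\int\partial_iu_0\,d\mu_y\ge\frac\eps{12d}
\qquad\text{whenever }\dist(y,M_1^s)\le\rho_1 .
\end{equation}

\textbf{Step 3: From scale $j+1$ to scale $j$.} Let $j\ge1$. We apply
Lemma~\ref{lem:round} with $g=g_{j-1}$, $h=h_j$ and $\delta=\delta_j$ to the
following data.
\begin{itemize}
\item For each $s$ and $m\in M_{j+1}^s$, take $\sigma=\mu_m$,
$V=\bigl((U_{j+1}+m)\cap B_{R_j+1}\bigr)\setminus\Delta_j$ and $M=M_j^s$. Call
the resulting open set $O_{j,m}$.
\item Take $\sigma=\lambda$, $V=(W_{j+1}\cap B_{R_j+1})\setminus\Delta_j$ and
$M=M_j^{\omega_j}$. Call the resulting open set $O_j^*$.
\end{itemize}
Let $u_j$ be the sum of the resulting functions. Their supports are disjoint, so
\begin{equation}\label{eq:write}
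\norm{u_j}_{C^1}\le\eps_j,\qquad T_{g_j}(O_{j,m})\subset M_j^s,\qquad
T_{g_j}(O_j^*)\subset M_j^{\omega_j}.
\end{equation}
Adding the exceptional measures from Lemma~\ref{lem:code}, from $\Delta_j$ and
from Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:err}
\lambda\bigl(\overline B_{R_j}\setminus O_j^*\bigr)<4\delta_j,\qquad
\mu_y\bigl(\overline B_{R_j}\setminus O_{j,m}\bigr)<4\delta_j,
\end{equation}
at first for $y=m$. The $\mu_y$-measure of a closed set is upper semicontinuous
in $y$, and there are finitely many $m$. So we can choose $\rho_{j+1}>0$ such
that \eqref{eq:err} holds whenever $\norm{y-m}\le\rho_{j+1}$. This completes the
induction.

\textbf{Step 4: Conclusion.} The series for $u$ converges in $C^1$, and
$\norm u_{C^1}\le\eps/2+2\eps_1\le\eps$. For $j\ge1$ we have
$\sup\norm{T_f-T_{g_j}}\le2\eta\eps_{j+1}\le\rho_j$. Define
\[
S_j^s:=\bigl\{x:\dist(T_f(x),M_j^s)\le\rho_j\bigr\}.
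\]
By \eqref{eq:write}, $O_{j,m}\subset S_j^s$ for $m\in M_{j+1}^s$, and
$O_j^*\subset S_j^{\omega_j}$.

We apply Lemma~\ref{lem:relay} with $g=f_0$, $v=u$ and $\epsilon=\eps$. By
\eqref{eq:sig}, condition \eqref{eq:R1} holds with the constant
$\eps/(15d)\le\eps/(12d)-2\eps_1$. If $x\in S_{j+1}^s$, then $T_f(x)$ is within
$\rho_{j+1}$ of some $m\in M_{j+1}^s$. So \eqref{eq:err} and
Lemma~\ref{lem:stab}(i) give \eqref{eq:R2} with $p_j=5\delta_j$. These numbers
satisfy $4\eps\Gamma\sum_{j\ge1}p_j=\eps/(15d)$, as required. By \eqref{eq:err}
and the Borel--Cantelli lemma, $\lambda$-almost every point lies in $O_j^*$ for
all large $j$. Parts (a) and (b) follow.

For part (c), $u_0$ vanishes within distance $r_0/2$ of $\theta^*$, and $u_j$
vanishes on $\Delta_j$ for $j\ge1$. Therefore
\[
\norm{\nabla u(\theta)}
\le\Bigl(\frac\eps{r_0}+\sum_{j\ge1}\frac{\eps_j}{r_j}\Bigr)\norm{\theta-\theta^*}
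\le\Bigl(1+\frac1{r_0}\Bigr)\eps\,\norm{\theta-\theta^*},
\]
and $r_0$ does not depend on $\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If $\nu$ is not singular, Proposition~\ref{prop:pos} gives all three properties.
If $\nu$ is singular, the function $u$ of Theorem~\ref{thm:sing} violates all
three.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:holder} and~\ref{thm:all}}

Here the sign is stored in the color of a grid cube. We need colorings for which
one small translation moves all $N$ possible successors of a point into cubes of
a prescribed color.

Let $\mathcal C$ be a finite set of colors. Assign to each $c\in\mathcal C$
moduli $q_{c,1},\dots,q_{c,N}>N$, with all $N|\mathcal C|$ moduli pairwise
coprime, and let $\Pi$ be their product. An integer has color $c$ if it is
divisible by a modulus of $c$ and by no modulus of another color. All remaining
integers have the additional color \emph{blank}. The \emph{colored grid} of mesh
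$\ell\le1$ consists of the cubes $\ell(n+[0,1]^d)$, $n\in\mathbb Z^d$, each with
the color of the first coordinate of $n$. For $0<\gamma\le1/(2N)$, the
\emph{$\gamma$-core} of a cube is the concentric closed cube of side
$(1-\gamma)\ell$.

\begin{lemma}[Simultaneous steering]\label{lem:grid}
For any $y_1,\dots,y_N\in\rd$ and any color $c$, possibly blank, there is
$t\in\rd$ with $\norm t\le(\Pi+\sqrt d)\ell$ and the following property. Every
point within distance $\ell/(4N)$ of some $y_b+t$ lies in the $\gamma$-core of a
cube of color $c$.
\end{lemma}

\begin{proof}
In each coordinate, the $N$ points leave a gap of length at least $\ell/N$ modulo
$\ell$. So a translation of norm at most $\sqrt d\,\ell$ puts all of them at
distance at least $\ell/(2N)$ from the grid hyperplanes. Let $n_1,\dots,n_N$ be
the first indices of the cubes that then contain them. We choose an integer
$k\in[0,\Pi)$ by the Chinese remainder theorem. If $c$ is not blank, we require
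$k\equiv-n_b\pmod{q_{c,b}}$ for each $b$. Modulo each remaining modulus, we
require $k\notin\{-n_1,\dots,-n_N\}$, which is possible because the modulus
exceeds $N$. Every $n_b+k$ then has color $c$. Translate further by $k\ell e_1$,
and note that the margin around a core has width $\gamma\ell/2\le\ell/(4N)$.
\end{proof}

Given vectors $w_Q$ with $\norm{w_Q}\le w$, indexed by the cubes $Q$ of a grid,
define the \emph{steering function}
\[
v(x):=-\sum_Q\chi_Q(x)\ip{w_Q}{x-z_Q}.
\]
Here $z_Q$ is the center of $Q$, and $\chi_Q$ is a standard smooth cutoff that is
supported in the interior of $Q$ and equals one near its $\gamma$-core. Then
\begin{equation}\label{eq:steer}
\nabla v=-w_Q\ \text{ on the core of }Q,\qquad
\norm v_{C^1}\le\frac{C_dw}\gamma,\qquad
\Lip(\nabla v)\le\frac{C_dw}{\gamma^2\ell}.
\end{equation}
In both proofs below, $u=\sum_{j\ge0}u_j$, where $u_j$ is a steering function on
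grid number $j+1$. We put
\[
G^\eta_{j,b}(x):=x-\eta\nabla(F_b+u_0+\dots+u_{j-1})(x).
\]
If $x$ lies in the core of a cube $Q$ of grid $j+1$, its successor under the
mini-batch $b$ is
\begin{equation}\label{eq:succ}
G^\eta_{j,b}(x)+\eta w_Q-\eta\sum_{l>j}\nabla u_l(x).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
\textbf{Step 1: Construction.} Fix distinct primes $q_1,\dots,q_N>N$. For
$j\ge0$, let $\ell_j:=\ell A^{-j^3}$, where $A\ge2$ and $\ell\le1$ are chosen
below. For $j\ge1$, grid $j$ has mesh $\ell_j$, core parameter
$\gamma_j:=2^{-j}/N$, and one non-blank color, with moduli $q_1^j,\dots,q_N^j$.
Blank cubes carry the sign $\omega_{j-1}$, and the others carry $-\omega_{j-1}$.
Let $C_j^s$ be the union of the cores of sign $s$ in grid $j$.

Let $Q$ be a cube of grid $j+1$ with sign $s$. If $j=0$, put $t_Q:=s\ell e_1$. If
$j\ge1$, let $t_Q$ be given by Lemma~\ref{lem:grid} for grid $j$, the color of
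sign $s$, and the points $G^\eta_{j,b}(z_Q)$. Define $u_j$ by $w_Q:=t_Q/\eta$.
Since $\norm{t_Q}\le\bigl((q_1\cdots q_N)^j+\sqrt d\bigr)\ell_j$, the bounds
\eqref{eq:steer} give a constant $H=H(d,N)\ge1$ such that
\begin{equation}\label{eq:size}
\eta\norm{u_j}_{C^1}\le H^{j+1}\ell_j,\qquad
\eta\Lip(\nabla u_j)\le H^{j+1}\ell_j/\ell_{j+1}.
\end{equation}

\textbf{Step 2: Signs are passed on without error.} Since $\alpha\le\Lambda$, we
have $\eta\Lambda\le2$. For $j\ge1$, \eqref{eq:size} therefore gives
$\Lip(G^\eta_{j,b})\le(3+jH^j)A^{3j^2-3j+1}$. Also,
$\ell_{j+1}=\ell_jA^{-3j^2-3j-1}$, and $\ell_l\le\ell_jA^{-l}$ for $l>j\ge0$. So
the point \eqref{eq:succ} differs from $G^\eta_{j,b}(z_Q)+t_Q$ by at most
\[
\ell_j\Bigl(\sqrt d\,(3+jH^j)A^{-6j}+\sum_{l\ge1}H^{l+1}A^{-l}\Bigr).
\]
Fix $A=A(d,N)$ so large that the bracket is at most $1/(4N)$ for all $j\ge1$. By
Lemma~\ref{lem:grid}, every successor of a point of $C_{j+1}^s$ then lies in
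$C_j^s$. Moreover, on $C_1^s$,
\[
-s\,\partial_1u\ge\frac\ell\eta\Bigl(1-\sum_{l\ge1}H^{l+1}A^{-l}\Bigr)
\ge\frac\ell{2\eta}.
\]

\textbf{Step 3: Regularity and conclusion.} Interpolating between the bounds in
\eqref{eq:size} gives
\[
[\nabla u_j]_\tau\le2\eta^{-1}H^{j+1}\ell_j\ell_{j+1}^{-\tau}
=2\eta^{-1}\ell^{1-\tau}H^{j+1}A^{\tau(j+1)^3-j^3}.
\]
This is summable in $j$ for every $\tau<1$. For the given $\tau$, a small enough
$\ell$ gives $\norm u_{C^1}+[\nabla u]_\tau\le\eps$. Lemma~\ref{lem:relay} now
applies with $g=f_0$, $v=u$, $i=1$, $S_j^s=C_{j+1}^s$ and $p_j=0$. In any fixed
ball, the complement of the blank cores of grid $j$ has volume
$O\bigl(\gamma_j+\ell_j+\sum_bq_b^{-j}\bigr)=O(2^{-j})$. By the Borel--Cantelli
lemma, almost every point lies in $C_{j+1}^{\omega_j}=S_j^{\omega_j}$ for all
large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We let the colors record the step size too, with a precision that increases with
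the scale.

\textbf{Step 1: Construction.} Let $I=I_1\subset I_2\subset\cdots$ be compact
intervals with union $(0,\bar\eta)$. Let $\Gamma_1\le\Gamma_2\le\cdots$ be
corresponding constants from Lemma~\ref{lem:stab}. All grids have core parameter
$\gamma:=1/(2N)$. Put
\[
\kappa:=C_d/\gamma,\qquad R_j:=16\kappa\Gamma_j^2\,2^j,\qquad
w_0:=\eps/(2\kappa),
\]
with $C_d$ from \eqref{eq:steer}. The non-blank colors of grid $j$ are the pairs
$(s,J)$, where $s=\pm1$ and $J$ belongs to a finite partition $\mathcal J_j$ of
$I_j$ into intervals. Each $J\in\mathcal J_{j+1}$ will be either contained in a
member $J'$ of $\mathcal J_j$ or disjoint from $I_j$. In the second case we call
$J$ \emph{new}. All members of $\mathcal J_1:=\{I_1\}$ are new. We fix a point
$\eta_J$ in each $J$, and we write $\Pi_j$ for the product of the moduli of
grid $j$.

Let $j\ge0$, and suppose that $w_0,\dots,w_j$, the grids $1,\dots,j$ and the
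functions $u_0,\dots,u_{j-1}$ have been chosen. Choose $w_{j+1}>0$, then
$\mathcal J_{j+1}$ and its moduli, and then the mesh $\ell_{j+1}\le1$, so that
\begin{equation}\label{eq:c1}
w_{j+1}\le\frac{w_j}{4\kappa},\qquad
(\Pi_{j+1}+\sqrt d)\,\ell_{j+1}\le w_{j+1}\min I_{j+1}.
\end{equation}
If $j\ge1$, we also require each of the following three numbers to be at most
$\ell_j/(12N)$:
\begin{equation}\label{eq:c2}
2\bar\eta\kappa w_{j+1},\qquad
\max_{J\in\mathcal J_{j+1}}|J|\cdot\!\!
\sup_{b,\ \norm x\le R_j+\sqrt d}\!\!\bigl(\norm{\nabla F_b(x)}+1\bigr),\qquad
\sqrt d\,\ell_{j+1}\sup_{b,\ \eta<\bar\eta}\Lip(G^\eta_{j,b}).
\end{equation}
Now define $u_j$ by choosing $w_Q$ as follows for the cubes $Q$ of grid $j+1$.
\begin{itemize}
\item If $Q$ has color $(s,J)$ with $J$ new, put $w_Q:=s\,w_je_1$.
\item If $Q$ has color $(s,J)$ with $J\subset J'\in\mathcal J_j$, and $Q$ meets
$B_{R_j}$, put $w_Q:=t_Q/\eta_J$. Here $t_Q$ is given by Lemma~\ref{lem:grid} for
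grid $j$, the color $(s,J')$, and the points $G^{\eta_J}_{j,b}(z_Q)$.
\item Otherwise, put $w_Q:=0$.
\end{itemize}
Condition \eqref{eq:c1} at the previous stage gives $\norm{w_Q}\le w_j$. Hence
$\norm{u_j}_{C^1}\le\kappa w_j$ and
$\sum_{l\ge j}\norm{u_l}_{C^1}\le2\kappa w_j$. In particular,
$\norm u_{C^1}\le\eps$.

\textbf{Step 2: Signs are passed on for every step size.} For $\eta\in I_j$, let
$C_j^s(\eta)$ be the union of the cores of grid $j$ whose color is $(s,J)$ with
$\eta\in J$. Let $j\ge1$, $\eta\in I_j$ and $x\in C_{j+1}^s(\eta)\cap B_{R_j}$.
In \eqref{eq:succ}, drop the last sum, then replace $x$ by $z_Q$, and then replace
$\eta$ by $\eta_J$. The result is $G^{\eta_J}_{j,b}(z_Q)+t_Q$. The three errors
are bounded by the first, third and second numbers in \eqref{eq:c2},
respectively. Their sum is at most $\ell_j/(4N)$, so
\begin{equation}\label{eq:pass}
\text{every successor of a point of }C_{j+1}^s(\eta)\cap B_{R_j}
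\text{ lies in }C_j^s(\eta).
\end{equation}

\textbf{Step 3: Conclusion.} Fix $\eta\in(0,\bar\eta)$, and let $n\ge0$ be the
least integer with $\eta\in I_{n+1}$. Put
\[
g:=f_0+\sum_{l<n}u_l,\qquad v:=\sum_{l\ge n}u_l,\qquad
S_j^s:=C_{n+j+1}^s(\eta)\cap B_{R_{n+j}}.
\]
Then $\phi:=\partial_1g$ is Lipschitz, and
$\sup\norm{\nabla v}\le\epsilon:=2\kappa w_n$. The member of $\mathcal J_{n+1}$
that contains $\eta$ is new. So on $C_{n+1}^s(\eta)$ we have
$-s\,\partial_1v\ge w_n-2\kappa w_{n+1}\ge w_n/2$. Together with \eqref{eq:pass},
this gives \eqref{eq:R1} with the constant $w_n/2$. By \eqref{eq:pass} and
Lemma~\ref{lem:stab}(i), condition \eqref{eq:R2} holds with
$p_j=\Gamma_{n+1}/R_{n+j}$. The choice of $R_j$ gives
$\sum_j\sqrt{p_j}<\infty$ and $4\epsilon\Gamma_{n+1}\sum_jp_j\le w_n/2$.

It remains to find the initializations. By \eqref{eq:c1} and \eqref{eq:c2}, we
have $(\Pi_{j+1}+1)\ell_{j+1}\le\ell_j/2$ for $j\ge1$. The coloring of grid $j+1$
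has period $\Pi_{j+1}$ and uses every color. So every core of grid $j$ contains a
cube of grid $j+1$ of any prescribed color. Any open ball contains a core of some
grid $j_0>n$. Inside this core, choose nested cores, one from
$C_{n+j+1}^{\omega_j}(\eta)$ for each $j\ge j_0-n$. Their common point lies in
$S_j^{\omega_j}$ for all large $j$.

Lemma~\ref{lem:relay} now gives (a) and (b) with amplitude $w_n/4$. For
$\eta\in I$ we have $n=0$, so $g=f_0$ and the amplitude is
$w_0/4=\eps/(16C_dN)$.
\end{proof}

\end{document}
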